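# The Expressivity of RoPE beyond Finite-State Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-precision transformers with periodic rotary position embeddings (RoPE) recognize exactly the languages of past temporal logic with modular predicates. It was recently shown that an arbitrary schedule adds to the regular languages only a position counter modulo one integer $m$. Both theorems round the rotation matrices and the attention sums, which turns the transformer into a finite automaton reading position labels. We show that either rounding can be removed. With exact sums, and for every schedule, the regular languages recognized are exactly those of temporal logic with counting and predicates modulo $m$. With exact rotations, they are exactly those of past temporal logic with predicates modulo $m$, under an arithmetic condition that periodic and conventional schedules satisfy. In neither case does conventional RoPE add a regular language. For exact sums we also determine the best achievable accuracy on random inputs and prove a strict depth hierarchy for all schedules.

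## 1 Introduction

RoPE (Su et al., 2024) conveys position by turning queries and keys through angles proportional to their index. Jerad et al. (2026) determined what this achieves at fixed precision when all angles are rational multiples of $\pi$: the languages recognized are those of $\mathrm{LTL}[\mathbf P,\mathrm{MOD}]$. Conventional angles are not of this form. Li et al. (2027) then classified the regular languages for every schedule. They are those of $\mathrm{LTL}[\mathbf P,\mathrm{MOD}_m]$, where $m$ is the number of connected components of the rotation's orbit closure. The same paper proves an analogue for sequentially rounded sums.

These results depend on two roundings inside attention. The first makes the softmax normalizer overflow, so that a head counts only up to a constant. This does not happen in single precision at the lengths used in experiments, and Yang et al. (2025) model attention with exact sums instead. The second rounds the rotations of queries and keys separately, which breaks the relative-position identity that motivates RoPE. Without either one, the transformer is no longer finite-state, even when it is given its position.

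We characterize both resulting models (Theorem 2). Here $\#$ is the counting operator of C-RASP (Yang and Chiang, 2024).

| Rotations | Sums | Finite-state | Regular languages | Source |
|---|---|---|---|---|
| rounded | bounded | yes | $\mathrm{LTL}[\mathbf P,\mathrm{MOD}_m]$ | Jerad et al.; Li et al. |
| rounded | exact | no | those in $\mathrm{LTL}[\#,\mathrm{MOD}_m]$ | Theorem 2, all schedules |
| exact | bounded | no | $\mathrm{LTL}[\mathbf P,\mathrm{MOD}_m]$ | Theorem 2, tie-free schedules |

Exact sums are the harder case. With the conventional angle $1$, a head can accumulate $\sum_{j=1}^n\operatorname{sgn}\cos j$, an irregular sequence whose parity is that of $n$. Later layers can compare such sums with constants and count the outcomes. We show that no number of layers extracts the parity, or any other new regular property.

The proof also works on average. Conventional RoPE has limiting accuracy exactly $1/2$ on $(aa)^*$, whatever the depth and weights. The same method shows that the depth hierarchy survives in the non-periodic regime, a question raised by Jerad et al.

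## 2 Preliminaries

### 2.1 Temporal Logic with Counting

A formula is evaluated on $w=w_1\cdots w_N$ at positions $1,\dots,N+1$, and it accepts $w$ if it holds at $N+1$. The atom $a$ holds at $i\le N$ if $w_i=a$. The term $\#\psi$ counts the positions $1\le j<i$ at which $\psi$ holds.

The logic $\mathrm{LTL}[\#]$ has these atoms, Boolean connectives, and comparisons $\sum_k c_k\,\#\psi_k\ge c$ with integer coefficients. It is C-RASP read at an end marker. Its fragment $\mathrm{LTL}[\mathbf P]$ allows only the comparisons $\mathbf P\psi:=(\#\psi\ge1)$. Writing $\mathrm{MOD}_m$ in the brackets adds the atoms $\mathrm{MOD}_m^r$, which hold when $i\equiv r\pmod m$. We write $\mathrm{REG}$ for the regular languages.

### 2.2 Transformers

**Finite precision.** A *regime* consists of a finite set $\mathbb F\subset\mathbb Q$ containing $0$ and $1$, a capacity $\kappa\ge1$, and a nondecreasing map $\operatorname{rd}:\mathbb R\to\mathbb F$ that fixes $\mathbb F$. The discontinuities of $\operatorname{rd}$ are rational and are called *breakpoints*.

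**Architecture.** The input $\mathrm{BOS}\,w\,\mathrm{EOS}$ occupies positions $0,\dots,N+1$. Position $i$ holds a vector $x_i$ over $\mathbb F$, initially a function of its symbol. Each layer replaces $x_i$ by a function of $x_i$ and the outputs of finitely many heads. Acceptance is a function of the final $x_{N+1}$. As in Li et al. (2027), all position-wise maps are arbitrary, including the query, key and value maps $W_Q,W_K,W_V$. One set of parameters serves all lengths.

**Bounded and exact sums.** A head outputs $0$ at position $0$. At $i\ge1$ it forms scores $S_{ij}\in\mathbb F$ and values $v_j=W_V(x_j)$ for $0\le j<i$. Put
$$e_{ij}=\operatorname{rd}\big(\exp(S_{ij}-\max_{k<i}S_{ik})\big),\qquad Z_i=\sum_{j<i}e_{ij}\ \ge 1.$$
An *exact sum* outputs $\operatorname{rd}\big(\sum_j e_{ij}v_j/Z_i\big)$. A *bounded sum* outputs $\operatorname{rd}\big(\sum_j\operatorname{rd}(e_{ij}/\operatorname{rd}Z_i)\,v_j\big)$ if $Z_i\le\kappa$. Otherwise its normalizer overflows and it outputs $0$. The bounded sum is the "once-rounded" rule by which Li et al. formalize the model of Li and Cotterell (2025) and Jerad et al.

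### 2.3 Rotary Position Embeddings

A *schedule* is a tuple of real angles $\Theta=(\theta_1,\dots,\theta_\eta)$. Let $\theta$ be its image in the torus $(\mathbb R/2\pi\mathbb Z)^\eta$. The schedule is *periodic* if $\theta$ has finite order. It is *conventional* if $\theta_d=\beta^{-(d-1)/\eta}$ for an algebraic $\beta>0$.

Each coordinate pair of a head is either unrotated or assigned an index $d$. For $z$ in the torus, the matrix $R(z)$ rotates the pairs of index $d$ by $z_d$. Its entrywise rounding $\widehat R(z)$ is determined by the *label*
$$p(z)=\big(\operatorname{rd}\cos z_d,\ \operatorname{rd}\sin z_d,\ \operatorname{rd}(-\sin z_d)\big)_d .$$
The *realized* and *ideal* scores are, respectively,
$$S_{ij}=\operatorname{rd}\big\langle \operatorname{rd}(\widehat R(i\theta)W_Q(x_i)),\ \operatorname{rd}(\widehat R(j\theta)W_K(x_j))\big\rangle,\qquad S_{ij}=\operatorname{rd}\big\langle R((i-j)\theta)W_Q(x_i),\ W_K(x_j)\big\rangle .$$

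We distinguish three kinds of head.

- A *standard* head has realized scores and a bounded sum.
- A *counting* head has realized scores and an exact sum.
- A *relative* head has ideal scores and a bounded sum.

Let $\mathrm{SMAT}[\Theta]$ be the class of languages recognized, in some regime, with standard heads. The class $\mathrm{SMAT}^{\#}[\Theta]$ also allows counting heads, and $\mathrm{SMAT}^{\mathrm{rel}}[\Theta]$ also allows relative heads.

### 2.4 The Modulus of a Schedule

Let $G$ be the closure of $\mathbb Z\theta$, with its Haar probability measure, and let $G^\circ$ be its identity component. The group $G/G^\circ$ is finite and cyclic. We call its order $m$ the *modulus* of $\Theta$; this invariant is due to Li et al. Let $\rho:G\to\mathbb Z/m$ be the quotient map with $\rho(\theta)=1$. For a periodic schedule, $m$ is the period.

We use three facts.

- **(F1)** The sequence $n\theta$ is equidistributed in $G$, by Weyl's theorem.
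- **(F2)** For $k\ge1$ and any $n_0$, the closure of $\{kn\theta:n\ge n_0\}$ is a closed subgroup of finite index. It therefore contains $G^\circ$, and it equals $G^\circ$ if $m\mid k$.
- **(F3)** The label $p$ is locally constant on $G$ outside a closed null set, which contains $n\theta$ for only finitely many $n$.

For (F3), note that each coordinate $z_d$ is either locally constant on $G$ or uniformly distributed on the circle. In the second case $n\mapsto n\theta_d$ is injective modulo $2\pi$, and the rounded sinusoids jump at finitely many angles.

Call $\Theta$ *tie-free* if, for every $n\ge1$, any rational linear combination of $1$ and the functions $\cos z_d,\sin z_d$ that vanishes at $n\theta$ also vanishes on a neighborhood of $n\theta$ in $G$.

**Proposition 1.** *Conventional schedules have modulus $1$. A schedule is tie-free if each angle is an algebraic number plus a rational multiple of $\pi$. In particular, periodic and conventional schedules are tie-free.*

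*Proof.* The first claim is from Li et al. If $m>1$, the character $e^{2\pi\mathrm i\rho/m}$ of $G$ extends to the torus. Some integer combination of the angles is then congruent to $2\pi/m$ modulo $2\pi$, which would make $\pi$ algebraic.

For the second claim, write $\theta_d=\gamma_d+2\pi a_d/M$ with $\gamma_d$ algebraic and $a_d,M$ integers. Suppose a combination $\psi$ vanishes at $n\theta$. For $n'\equiv n\pmod M$ we have $\psi(n'\theta)=\sum_\gamma c_\gamma e^{\mathrm in'\gamma}$, where the $\gamma$ are distinct algebraic numbers and the $c_\gamma$ are algebraic and independent of $n'$. The Lindemann–Weierstrass theorem says that exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Taking $n'=n$ shows that every $c_\gamma$ is zero. By (F2), $\psi$ vanishes on $n\theta+G^\circ$. ∎

## 3 A Characterization of $\mathrm{SMAT}^{\#}[\Theta]$ and $\mathrm{SMAT}^{\mathrm{rel}}[\Theta]$

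Let $\mathrm{ARC}_\Theta$ consist of the atoms $\cos(i\theta_d)\ge\tau$ and $\sin(i\theta_d)\ge\tau$ with $\tau$ rational. This section states the main theorem and its ingredients. The appendices contain the full proofs.

**Theorem 2.** *Let $\Theta$ be any schedule, with modulus $m$.*

1. $\mathrm{SMAT}^{\#}[\Theta]=\mathrm{LTL}[\#,\mathrm{ARC}_\Theta]$.
2. $\mathrm{REG}\cap\mathrm{SMAT}^{\#}[\Theta]=\mathrm{REG}\cap\mathrm{LTL}[\#,\mathrm{MOD}_m]$.
3. *If $\Theta$ is tie-free, then* $\mathrm{REG}\cap\mathrm{SMAT}^{\mathrm{rel}}[\Theta]=\mathrm{REG}\cap\mathrm{SMAT}[\Theta]=\mathrm{LTL}[\mathbf P,\mathrm{MOD}_m]$.

*For periodic $\Theta$, all intersections with $\mathrm{REG}$ can be dropped.*

The last equality in part 3 is the theorem of Jerad et al. when $\Theta$ is periodic, and is due to Li et al. in general. Part 1 is a direct extension of the equivalence that Yang et al. (2025) prove without positional encoding. The main new statements are the upper bounds for non-periodic schedules in parts 2 and 3.

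### 3.1 From Transformers to Logic

A *cascade* with $L$ levels has a state $y\in\mathbb Z^s$, whose coordinates are listed by nondecreasing level in $\{1,\dots,L\}$. It starts in a fixed state. After $n$ symbols, with $z=n\theta$, reading $a$ applies the map
$$\Phi_{z,a}(y)_k=y_k+f_k\big(p(z+\theta),\ a,\ \text{the signs of the coordinates of lower level}\big),$$
where $f_k$ is integer-valued and signs lie in $\{-,0,+\}$. Acceptance is a function of $p(z+\theta)$ and the signs of $y$.

**Lemma 3.** *An $L$-layer transformer with standard and counting heads is equivalent to an $L$-level cascade. Every cascade is equivalent to a formula of $\mathrm{LTL}[\#,\mathrm{ARC}_\Theta]$.*

The reason is that comparing an attention average with a breakpoint amounts to testing the sign of an integer combination of counts.

### 3.2 From Logic to Transformers

Following Jerad et al. and Li et al., we read the phase by scoring each query against BOS.

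**Lemma 4.** *We have $\mathrm{LTL}[\#,\mathrm{MOD}_m]\subseteq\mathrm{LTL}[\#,\mathrm{ARC}_\Theta]\subseteq\mathrm{SMAT}^{\#}[\Theta]$ and $\mathrm{LTL}[\mathbf P,\mathrm{MOD}_m]\subseteq\mathrm{SMAT}[\Theta]$.*

Lemmas 3 and 4 prove part 1. If $\Theta$ is periodic, every atom of $\mathrm{ARC}_\Theta$ depends only on $i\bmod m$, so $\mathrm{SMAT}^\#[\Theta]=\mathrm{LTL}[\#,\mathrm{MOD}_m]$.

**Sinusoidal encodings.** Suppose the label $p(i\theta)$ is supplied in the embedding instead of through rotations. The proof of Lemma 3 is unchanged, and the atoms in Lemma 4 can be read off directly. Parts 1 and 2 therefore also hold for sinusoidal encodings.

### 3.3 Characterizing the Regular Languages of $\mathrm{SMAT}^{\#}[\Theta]$

Let $C$ be a strongly connected component of a DFA. A transition $(q,a)$ is *internal* if $q,qa\in C$. Given an equivalence $\sim$ on $C$ and $\lambda\in\mathbb C$, a *$\lambda$-potential* of $\sim$ is a function $h:C\to\mathbb C$ such that
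$$\lambda h(qa)-h(q)=\lambda h(q'a)-h(q')\tag{1}$$
whenever $q\sim q'$ and both transitions are internal. If $\lambda^m=1$, a machine that knows the $\sim$-class and $n\bmod m$ can maintain $\lambda^nh(q)$ by counting.

Let $\sim_0$ relate all states of $C$. Put $q\sim_{\ell+1}q'$ if $q\sim_\ell q'$ and $h(q)=h(q')$ for every $\lambda$-potential $h$ of $\sim_\ell$ with $\lambda^m=1$. The sequence stabilizes at a relation $\approx_m$. By induction and (1), each of these relations is a *congruence*: internal transitions on the same symbol take related states to related states.

For $m=1$, this refinement follows the idea of Yang et al. (2026), who characterize the regular languages of C-RASP by repeatedly adding bounded counters.

**Theorem 5.** *Let $\Theta$ have modulus $m$. For a regular language $\mathbb L$, the following are equivalent.*

- (a) $\mathbb L\in\mathrm{SMAT}^{\#}[\Theta]$.
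- (b) $\mathbb L\in\mathrm{LTL}[\#,\mathrm{MOD}_m]$.
- (c) *On every component of the minimal DFA of $\mathbb L$, the relation $\approx_m$ is equality.*

This gives part 2. Lemma 4 proves (b)⇒(a), Appendix A.3 proves (c)⇒(b), and Section 4.1 proves (a)⇒(c).

### 3.4 Relative Heads

Relative heads have unbounded memory. With the angle $1$, a single head can make the acceptance of $b^jab^k$ a nonconstant step function of $k\bmod2\pi$. The $n$ strings of length $n$ with one $a$ are then pairwise separated by suffixes. This memory is of no use on regular languages.

**Lemma 6.** *If $\Theta$ is tie-free, then $\mathrm{REG}\cap\mathrm{SMAT}^{\mathrm{rel}}[\Theta]\subseteq\mathrm{LTL}[\mathbf P,\mathrm{MOD}_m]$. If $\Theta$ is periodic, then $\mathrm{SMAT}^{\mathrm{rel}}[\Theta]\subseteq\mathrm{REG}$.*

Since $\mathrm{LTL}[\mathbf P,\mathrm{MOD}_m]\subseteq\mathrm{REG}$, Lemmas 4 and 6 prove part 3.

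**The hypothesis cannot be dropped.** The angle $\theta=\arccos(3/5)$ has modulus $1$, because $(3+4\mathrm i)/5$ is not a root of unity. Take $\mathbb F=\{-5,\dots,5\}$ with downward rounding, query $(1,0)$ and key $(3,4)$. The ideal score is $\lfloor5\cos((i-j-1)\theta)\rfloor$, which equals $5$ only for $j=i-1$. All other weights round to $0$, so the head reads the previous symbol at every length. It recognizes $\{a,b\}^*a$, which is not in $\mathrm{LTL}[\mathbf P]$. Thus the connectedness criterion of Li et al. does not by itself extend to ideal scores.

## 4 An Average-Case Account of Non-Periodic RoPE

In this section, transformers have standard and counting heads and an arbitrary schedule of modulus $m$.

### 4.1 The Best Achievable Accuracy

Fix a DFA, a component $C$ with an internal transition, a string $u$ leading into $C$, and a string $v$. Let $E$ be the set of states of $C$ from which $v$ is accepted.

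Starting after $u$, generate a random string $W_n$ of length $n$ by choosing uniformly among the internal transitions at each step. Let $\nu$ be the stationary distribution of this walk, which is positive on $C$. Define
$$\mathrm{acc}_N=\frac1N\sum_{n<N}\Pr[\text{the transformer classifies }uW_nv\text{ correctly}].$$

**Theorem 7.** *For every transformer, all limit points of $\mathrm{acc}_N$ lie between*
$$\sum_K\min\{\nu(K\cap E),\nu(K\setminus E)\}\qquad\text{and}\qquad\sum_K\max\{\nu(K\cap E),\nu(K\setminus E)\},$$
*where $K$ ranges over the classes of $\approx_m$. If $v$ is empty, some transformer with the given schedule attains the upper value.*

Suppose that $q\approx_m q'$ are distinct states of a minimal DFA. Choose $v$ accepted from exactly one of them. The upper value is then less than $1$, which proves (a)⇒(c) in Theorem 5. Moreover, the resulting lower bound on the error does not depend on the transformer.

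The proof, in Appendix B, passes to a stationary limit of the computation. Li et al. also use invariant measures and monotonicity, for accumulators with finitely many states. With unbounded counters, we first show that each transition transports their distribution exactly. Differences between quantiles of these distributions then satisfy a linear recurrence. Because the differences are integers, they are periodic, and the rotation admits only periods dividing $m$.

**Corollary 8.** *On uniformly random binary strings, $\mathrm{acc}_N\to1/2$ for $\{a,b\}^*a$ and for Parity. Over the alphabet $\{a\}$, the language $(a^k)^*$ is recognizable if $k\mid m$, and otherwise $\limsup\mathrm{acc}_N\le1-1/k$. For conventional RoPE, $\mathrm{acc}_N\to1/2$ on $(aa)^*$.*

*Proof.* The first two automata have two states and uniform $\nu$. Let $x$ be the difference between the two values of a potential. Equation (1) gives $x=0$ for the first automaton and $\lambda x=x=-\lambda x$ for the second. So $\approx_m$ has one class.

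For $(a^k)^*$ we have $C=\mathbb Z/k$. Let $g=\gcd(k,m)$. If $\zeta^g=1$, then $q\mapsto\zeta^q$ is a $\zeta^{-1}$-potential of every relation. Conversely, let $\sim$ contain congruence modulo $g$, and let $h$ be a $\lambda$-potential of $\sim$ with $\lambda^m=1$. Then $\lambda h(q+1)-h(q)$ has period $g$. If $\zeta^k=1$ and $\zeta^g\ne1$, then $\lambda\zeta\ne1$, so the Fourier coefficient of $h$ at $\zeta$ vanishes. Hence $\approx_m$ is congruence modulo $g$, and Theorems 5 and 7 apply. ∎

### 4.2 A Depth Hierarchy for Every Schedule

Yang et al. (2025) prove a worst-case depth hierarchy for RoPE by way of modular predicates. The following one needs no periodicity and holds on average.

**Theorem 9.** *For every $k\ge1$ there is a task as in Section 4.1 that a $(k+1)$-layer transformer without positional encoding solves without error, while every $k$-layer transformer, with any schedule, has $\mathrm{acc}_N\to1/2$.*

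In particular, the language of the deeper transformer is recognized by no $k$-layer transformer.

## 5 Discussion

**Sums and schedules.** In the models covered by Theorem 2, the summation rule determines the logic, and the schedule affects the regular languages only through $m$. For example, the two live states of the automaton for $(ab)^*$ have no internal transitions on a common symbol. Every function is therefore a potential, and exact sums recognize $(ab)^*$ without positional encoding. In contrast, $(aa)^*$ needs an even modulus. Jerad et al. measure mean accuracies between $0.48$ and $0.51$ for conventional RoPE on $(aa)^*$, consistent with Corollary 8.

**Limitations.** Activations remain finite, and we do not treat transformers that combine ideal scores with exact sums. Sequentially rounded sums are also not covered. Theorem 7 gives no rate of convergence. The upper bounds hold in every regime, but the constructions choose a regime and use unrotated coordinates.

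**Architectural implications.** Wider accumulators alone, or more accurate rotations alone, cannot give conventional RoPE a modular counter. Neither can a change to another algebraic base. Within these models, the period must be built into the schedule.

## A Proofs: Transformers and Logic

### A.1 Proof of Lemma 3

**Capped counts.** We first recall an observation of Li et al. (2027, Lemma 5.1). Let $\epsilon$ be the least positive element of $\mathbb F$, and fix an integer $T>\kappa/\epsilon$. A bounded sum is determined by the number of occurrences of each (score, value) pair, capped at $T$. Indeed, the capped counts determine the maximal score and hence the weight of each pair. If a pair of positive weight occurs at least $T$ times, the normalizer overflows. Otherwise all counts that matter are known exactly.

**From a transformer to a cascade.** Fix a layer $\ell$. The *type* of a position is its input to this layer together with its label. Let $N_\sigma$ count the positions $0\le j<i$ of type $\sigma$. A realized score is a function $S(\sigma',\sigma)$ of the query and key types.

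The level-$\ell$ counters are of two sorts. The first are $N_\sigma-c$ for $0\le c\le T$. The second are positive multiples, with integer coefficients, of
$$\sum_\sigma N_\sigma\,\operatorname{rd}\big(\exp(S(\sigma',\sigma)-M)\big)\,\big(v(\sigma)-b\big).$$
There is one of these for each counting head, value coordinate $v$, query type $\sigma'$, number $M\in\mathbb F$ and breakpoint $b$.

Given the query type, the signs of the first sort determine the maximal scores and the outputs of standard heads. The signs of the second sort then locate each exact average relative to every breakpoint, which determines its rounding.

By induction on $\ell$, the output of layer $\ell$ at $i\ge1$ is a function of the symbol, the label, and the signs of the counters of level at most $\ell$. The increments at level $\ell$ depend only on the type of $i$, hence only on its symbol, its label and the lower signs. BOS supplies the initial state. This is a cascade.

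**From a cascade to a formula.** The strict inequality $\cos(i\theta_d)>\tau$ is definable. If $\theta_d\in\pi\mathbb Q$, it equals an atom with a slightly larger threshold. Otherwise it differs from an atom at no more than one position, and $\#\top$ identifies single positions. The same holds for sines, so each value of the label is definable.

Each counter equals a constant plus $\sum_c c\,\#(\text{its increment is }c)$. Its sign is therefore definable, by induction on the level. ∎

### A.2 Proof of Lemma 4

The cosets of $G^\circ$ have disjoint compact images under $z\mapsto(\cos z_d,\sin z_d)_d$. Each cell of a sufficiently fine rational grid meets at most one of these images. Hence every $\mathrm{MOD}_m^r$ is a Boolean combination of atoms of $\mathrm{ARC}_\Theta$. It remains to implement these atoms and $\mathbf P$ with standard heads, and comparisons with counting heads.

Choose $\delta>0$ with $1/\delta\in\mathbb N$ such that all thresholds in the formula lie in $\delta\mathbb Z$. Choose an integer $\Lambda$ with $e^{-\Lambda}<\delta$. Let $\mathbb F$ consist of the points of $\delta\mathbb Z$ in a sufficiently large interval, with downward rounding and clamping at the ends.

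Call a standard head *anchored* if its value is $1$ at BOS and $0$ elsewhere. It outputs $1$ if the score of BOS exceeds all others by at least $\Lambda$. It outputs $0$ if some score exceeds that of BOS by at least $\Lambda$.

**The past operator.** Use an unrotated anchored head with score $0$ at BOS, $\Lambda$ where $\psi$ holds, and $-\Lambda$ elsewhere. It outputs the truth value of $\neg\mathbf P\psi$.

**Arc atoms.** Put $c=2\Lambda/\delta$. Use an anchored head with one pair of index $d$ and one unrotated coordinate. The query is $(1,0;1)$. The key is $(c,0;\Lambda-c\tau)$ at BOS and zero elsewhere. The score of BOS is
$$c\,\big(\operatorname{rd}\cos(i\theta_d)-\tau\big)+\Lambda .$$
This is at least $\Lambda$ if $\cos(i\theta_d)\ge\tau$ and at most $-\Lambda$ otherwise, while all other scores are $0$. The head thus computes the atom for $i\ge2$. Position $1$ is identified by $\neg\mathbf P\top$, and its truth values are hard-coded. For sines, use the key $(0,c;\Lambda-c\tau)$.

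**Comparisons.** As in Yang and Chiang (2024), use uniform attention. For $\sum_kc_k\#\psi_k\ge c_0$, give BOS the value $-c_0$ and every other position the value $\sum_kc_k\mathbf 1[\psi_k]$. The counting head's output is nonnegative exactly when the comparison holds.

Boolean connectives are position-wise, so structural induction completes the proof. Without positional atoms, the construction uses one layer per level of nesting of $\#$. ∎

### A.3 From Automata to Formulas

Take a DFA all of whose states are reachable, and let $q(i)$ be its state after $i-1$ symbols. We build formulas $\mathrm{State}_q$ expressing $q(i)=q$, treating the components in topological order.

For a component $C$ and $q'\in C$, let $\mathrm{Enter}_{q'}$ be the disjunction of $\mathrm{State}_q\wedge a$ over $q\notin C$ with $qa=q'$. Let $\mathrm{Started}$ be $\top$ if $C$ contains the initial state, and $\mathbf P\bigvee_{q'}\mathrm{Enter}_{q'}$ otherwise. Suppose we have formulas $\mathrm{Guess}_q$ that express $q(i)=q$ at all positions with $q(i)\in C$. Set
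$$\mathrm{Leave}=\mathrm{Started}\wedge\bigvee_{q\in C,\ qa\notin C}(\mathrm{Guess}_q\wedge a),\qquad \mathrm{State}_q=\mathrm{Started}\wedge\neg\mathbf P\,\mathrm{Leave}\wedge\mathrm{Guess}_q.\tag{2}$$
The first position satisfying $\mathrm{Leave}$ is the one at which the run exits $C$, and the run never returns. So (2) is correct.

**Proof of (c)⇒(b) in Theorem 5.** By induction on $\ell$, we construct a formula $\mathrm{Guess}_K$ for each class $K$ of $\sim_\ell$ that expresses $q(i)\in K$ whenever $q(i)\in C$. For $\ell=0$, take $\top$.

Choose finitely many $\lambda_j$-potentials $h_j$ that refine $\sim_\ell$ to $\sim_{\ell+1}$. The vectors $(\lambda_j^rh_j(q))_j$, for $r\in\mathbb Z/m$ and $q\in C$, generate a free abelian group of finite rank. Apply a homomorphism to $\mathbb Z$ that is injective on this finite set of vectors. The resulting integers $H(r,q)$ have two properties.

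- For $q\sim_\ell q'$, we have $H(r,q)=H(r,q')$ if and only if $q\sim_{\ell+1}q'$.
- On internal transitions, $H(r+1,qa)-H(r,q)$ is a function $f(r,K,a)$ of $r$, $a$ and the $\sim_\ell$-class $K$ of $q$. This follows from (1).

Extend $f$ by zero and form the term
$$t=\sum_{r,q}H(r,q)\,\#(\mathrm{Enter}_q\wedge\mathrm{MOD}_m^r)+\sum_{r,K,a}f(r,K,a)\,\#(\mathrm{Started}\wedge\mathrm{Guess}_K\wedge a\wedge\mathrm{MOD}_m^{r+1}).$$
If $C$ contains the initial state $q_0$, replace the first sum by $H(0,q_0)$. Whenever $q(i)\in C$, the sum telescopes to $t=H(i-1,q(i))$. For a class $K'\subseteq K$ of $\sim_{\ell+1}$ and any $q\in K'$, we may therefore take
$$\mathrm{Guess}_{K'}=\mathrm{Guess}_K\wedge\bigvee_r\big(\mathrm{MOD}_m^{r+1}\wedge t=H(r,q)\big).$$
Under (c), the classes eventually become singletons, and (2) applies. The disjunction of $\mathrm{State}_q$ over the accepting states defines $\mathbb L$. ∎

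## B Proofs: Non-Periodic RoPE with Exact Sums

We use the setting of Section 4.1. All transitions below are internal. All identities in $z\in G$ hold almost everywhere, and only countably many are used.

A measurable function $\xi:G\times C\to\mathbb Z$ is *invariant* if $\xi(z+\theta,qa)=\xi(z,q)$ for every transition. It is *$\sim$-compatible* if
$$\xi(z+\theta,qa)-\xi(z,q)=\xi(z+\theta,q'a)-\xi(z,q')\qquad\text{whenever }q\sim q'.$$
It *respects* $\sim$ if $\xi(z,q)=\xi(z,q')$ whenever $q\sim q'$.

A chain of equivalences ${\equiv_0}\supseteq\dots\supseteq{\equiv_L}$ on $C$ is *rigid* if it satisfies the following conditions.

- **(R0)** Every invariant function respects $\equiv_0$.
- **(R1)** For $1\le\ell\le L$, every $\equiv_{\ell-1}$-compatible function respects $\equiv_\ell$.

### B.1 Integer Solutions Are Periodic

**Lemma 10.** *Every $\approx_m$-compatible function respects $\approx_m$. Hence the constant chain $\approx_m,\dots,\approx_m$ of any length is rigid.*

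*Proof.* Let $V$ be $\mathbb C^C$ modulo the functions that are constant on classes. Define linear maps $A,B$ on $V$ by
$$(Ah)_{q,q',a}=h(qa)-h(q'a),\qquad(Bh)_{q,q',a}=h(q)-h(q'),$$
with one coordinate for each pair of transitions $(q,a),(q',a)$ such that $q\approx_m q'$. These maps are well defined because $\approx_m$ is a congruence. Since the refinement has stabilized,
$$\lambda A-B\ \text{ is injective whenever }\lambda^m=1.\tag{3}$$

Let $\xi$ be compatible, and let $x(z)\in V$ be the class of $\xi(z,\cdot)$. Then $x$ has countable range and
$$Ax(z+\theta)=Bx(z).\tag{4}$$
We must show that $x=0$.

**A recurrence.** By (3), $A-B$ has a left inverse $U$. Write $\Delta x(z)=x(z+\theta)-x(z)$. Applying $U$ to (4) gives $(I+UA\Delta)x=0$. Multiplying by the adjugate gives $\chi(\Delta)x=0$, where $\chi(t)=\det(I+tUA)$ and $\chi(0)=1$. If $\chi$ is constant, we are done. Otherwise let $e$ be its degree. The vector
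$$X(z)=\big(x(z),x(z+\theta),\dots,x(z+(e-1)\theta)\big)$$
then satisfies $X(z+\theta)=JX(z)$ for a fixed linear map $J$.

**Periodicity.** Since $X$ has countable range, almost every $z$ lies in a level set $\{X=X_0\}$ of positive measure. Such a set meets one of its translates by $n\theta$, $n\ge1$, in positive measure. Hence $J^nX_0=X_0$. The translate by $n\theta$ is therefore contained in the level set, and equals it up to a null set.

Translation is continuous in $L^1(G)$, so by (F2) the level set is invariant under $G^\circ$. It is thus a union of cosets of $G^\circ$, up to a null set.

**Conclusion.** It follows that $x$ is a function of $\rho(z)$, so $x(z)=\sum_{\lambda^m=1}\lambda^{\rho(z)}x_\lambda$ with $x_\lambda\in V$. Equation (4) gives $(\lambda A-B)x_\lambda=0$ for each $\lambda$. By (3), $x=0$. The second assertion follows because invariant functions are compatible. ∎

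### B.2 The Stationary Limit

**Lemma 11.** *Let ${\equiv_0}\supseteq\dots\supseteq{\equiv_L}$ be rigid. For every $L$-level cascade, each limit point of $\mathrm{acc}_N$ has the form*
$$\sum_K\big(b_K\,\nu(K\cap E)+(1-b_K)\,\nu(K\setminus E)\big),\qquad b_K\in[0,1],$$
*where $K$ ranges over the classes of $\equiv_L$.*

*Proof.* **Step 1: a stationary measure.** Let $Y=(\mathbb Z\cup\{\pm\infty\})^s$. This is a countable compact metrizable space on which the signs are continuous. Extend $\Phi_{z,a}$ to $Y$ by leaving infinite coordinates unchanged. Each coordinate is translated by an amount that depends only on earlier coordinates. Hence $\Phi_{z,a}$ is a continuous bijection that preserves the lexicographic order.

The phase, DFA state and counters after $uW_n$ form a Markov chain on $G\times C\times Y$. Let $\mu_N$ be the average of its first $N$ laws. Take a subsequence along which $\mathrm{acc}_N$ converges, and refine it so that $\mu_N$ converges weakly to some $\mu$. The marginal of $\mu$ on $G$ is Haar measure by (F1), and its marginal on $C$ is $\nu$.

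Let $\mathcal P$ be the transition operator and let $\varphi$ be continuous. By (F3), the bounded function $\mathcal P\varphi$ is continuous outside a $\mu$-null set, so $\mu_N(\mathcal P\varphi)\to\mu(\mathcal P\varphi)$. Also $|\mu_N(\mathcal P\varphi-\varphi)|\le2\|\varphi\|_\infty/N$. Thus $\mu$ is stationary.

**Step 2: exact transport.** We use the convexity argument by which one classically shows that stationary measures of group actions on countable sets are invariant. Since $C\times Y$ is countable, we can write
$$\mu(dz,q,y)=\nu(q)\,g_{z,q}(y)\,dz,$$
where $g_{z,q}$ is a measure on $Y$ of mass at most $1/\nu(q)$. Let $\omega(q,a)$ be $\nu(q)$ times the probability of choosing $a$ at $q$. Stationarity says that
$$\nu(q')\,g_{z+\theta,q'}=\sum_{qa=q'}\omega(q,a)\,(\Phi_{z,a})_*g_{z,q},\qquad\text{where }\sum_{qa=q'}\omega(q,a)=\nu(q').$$
So $g_{z+\theta,q'}$ is a weighted mean of the incoming measures. Bijections preserve the norm of $\ell^2(Y)$, and the variance identity gives
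$$\sum_{q,a}\omega(q,a)\,\big\|(\Phi_{z,a})_*g_{z,q}-g_{z+\theta,qa}\big\|_2^2=\sum_q\nu(q)\big(\|g_{z,q}\|_2^2-\|g_{z+\theta,q}\|_2^2\big).$$
The right side integrates to zero over $G$. Hence, for every transition,
$$g_{z+\theta,qa}=(\Phi_{z,a})_*g_{z,q}.\tag{5}$$

**Step 3: quantiles.** Let $M(z,q)$ be the mass of $g_{z,q}$. By (5), the function $\mathbf 1[M>t]$ is invariant for each rational $t$. By (R0), $M(z,\cdot)$ is constant on $\equiv_0$-classes.

Fix a rational $t>0$. If $t<M(z,q)$, let $H_t(z,q)$ be the lexicographically least $y$ with $g_{z,q}\{y'\le y\}\ge t$. This least element exists. The lexicographic order on $Y$ is complete, so the set of such $y$ has an infimum. The ray below the infimum is the intersection of countably many nested rays of measure at least $t$.

If $t\ge M(z,q)$, put $H_t(z,q)=(+\infty,\dots,+\infty)$. The order isomorphism $\Phi_{z,a}$ fixes this point, so in both cases (5) gives
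$$H_t(z+\theta,qa)=\Phi_{z,a}\big(H_t(z,q)\big).\tag{6}$$

**Step 4: induction on levels.** We claim that if $q\equiv_\ell q'$, then $H_t(z,q)$ and $H_t(z,q')$ agree in all coordinates of level at most $\ell$. For $\ell=0$ there is nothing to prove. Assume the claim for $\ell-1$, and fix a coordinate $k$ of level $\ell$.

By (6), the indicator that this coordinate equals $+\infty$ is invariant, and so is the indicator that it equals $-\infty$. By (R0), both respect $\equiv_0$. Let $\xi(z,q)$ be the coordinate if it is finite, and $0$ otherwise.

Consider transitions $(q,a)$ and $(q',a)$ with $q\equiv_{\ell-1}q'$. If the coordinate is infinite at $q$, it is infinite at $q'$, and both increments of $\xi$ are $0$. Otherwise both increments are given by $f_k$, and they agree because the lower levels agree. Thus $\xi$ is $\equiv_{\ell-1}$-compatible, and (R1) proves the claim.

For $q\equiv_Lq'$, the measures $g_{z,q}$ and $g_{z,q'}$ therefore have the same mass and the same rational quantiles. They agree on all rays, and hence they are equal.

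**Step 5: accuracy.** Whether the cascade accepts $uW_nv$ is a function $\alpha(z,y)\in\{0,1\}$ of the phase and counters after $uW_n$. By (F3), $\alpha$ is continuous outside a $\mu$-null set. The averaged probability of being in state $q$ and accepting therefore tends to
$$\nu(q)\int_G\sum_y\alpha(z,y)\,g_{z,q}(y)\,dz .$$
By Step 4, the integral depends only on the class $K$ of $q$. Call it $b_K$. It lies in $[0,1]$ because the marginal of $\mu$ on $C$ is $\nu$. Acceptance is correct exactly when $q\in E$, so summing over $q$ gives the stated formula. ∎

### B.3 Proof of Theorem 7

The bounds follow from Lemmas 3, 10 and 11.

Now let $v$ be empty, and let $q_u$ be the state reached on $u$. Run the induction of Appendix A.3 with $\mathrm{Started}$ replaced by $\#\top\ge|u|$, and with the first sum in $t$ replaced by the constant $H(|u|,q_u)$. The resulting formulas compute the $\approx_m$-class $K$ on every string $uW_n$. Accept if $\nu(K\cap E)\ge\nu(K\setminus E)$. This rule attains the upper value, and Lemma 4 implements it. ∎

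### B.4 Proof of Theorem 9

Let $C=\{0,1\}^{k+1}$, and set $x_0=0$ for every state $x=(x_1,\dots,x_{k+1})$. There is one idle symbol, which fixes every state. For $1\le r\le k+1$ and $b\in\{0,1\}$, the symbol $a_{r,b}$ flips $x_r$ if $x_r\oplus x_{r-1}=b$, and otherwise leads to a rejecting sink. The automaton starts at $0$ and accepts when $x_{k+1}=1$. Take $u$ and $v$ empty. The walk is a lazy random walk on the cube, so $\nu$ is uniform.

**The deeper transformer.** On an internal transition, $a_{r,b}$ changes $x_r$ by $1-2(b\oplus x_{r-1})$. So $x_r$ is defined by one comparison that uses the formula for $x_{r-1}$. By Appendix A.2, $k+1$ layers compute $x_{k+1}$ without positional encoding.

**The lower bound.** Let $\equiv_\ell$ be agreement on the first $\ell$ bits, which is a congruence. We show that $\equiv_0,\dots,\equiv_k$ is rigid. Recall that a measurable function on $G$ that is invariant under translation by $\theta$ is constant.

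If $\xi$ is invariant, the idle symbol makes each $\xi(\cdot,q)$ constant. Strong connectivity makes these constants equal. This proves (R0).

Let $\xi$ be $\equiv_{\ell-1}$-compatible. The idle symbol makes $\xi(z,q)-\xi(z,q')$ independent of $z$ whenever $q\equiv_{\ell-1}q'$. Hence, for almost every $z$, the function $h=\xi(z,\cdot)$ is a $1$-potential of $\equiv_{\ell-1}$.

Fix $r>\ell$ and all bits other than $x_{r-1},x_r$. Write $h_{00},h_{01},h_{10},h_{11}$ for the values of $h$ at the four resulting states, which are $\equiv_{\ell-1}$-equivalent. One symbol takes $00$ to $10$ and $01$ to $11$. The symbol $a_{r,0}$ takes $00$ to $01$ and $11$ to $10$. Therefore
$$h_{10}-h_{00}=h_{11}-h_{01},\qquad h_{01}-h_{00}=h_{10}-h_{11}.$$
These equations force $h_{00}=h_{01}$ and $h_{10}=h_{11}$. So $h$ depends only on the first $\ell$ bits, which proves (R1).

Each class of $\equiv_k$ consists of one accepting and one rejecting state, of equal weight. Lemmas 3 and 11 now give $\mathrm{acc}_N\to1/2$. ∎

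## C Proofs: Relative Heads

We prove Lemma 6. Fix a transformer with standard and relative heads.

For a string $w$ and $z\in G$, define a finite vector $c(w,z)$. It has one entry for each head in each layer, each possible input $x$ to that head, and each (score, value) pair. The entry counts the positions $0\le j\le|w|$ that produce this pair against a query with input $x$ and phase $z$, capped at the constant $T$ of Appendix A.1. Here "phase $z$" means that $z$ replaces $i\theta$ in the score. By causality, extending $w$ cannot decrease any entry.

If $\Theta$ is periodic, then $G$ is finite. The phase $|w|\theta$ and the vectors $c(w,z)$ for $z\in G$ then take finitely many values. Together with the next symbol, they determine all activations at the next position, and hence their own updates and acceptance. So the language is regular.

Now let $\Theta$ be tie-free and the language be regular. Form the reachable part of the product of its minimal DFA with the length counter modulo $m$. We claim that no component $C$ of this product contains states $(q,r)$ and $(q',r)$ with $q\ne q'$. Given the claim, we apply (2) to the product with $\mathrm{Guess}_{(q,r)}=\mathrm{MOD}_m^{r+1}$ and obtain a formula of $\mathrm{LTL}[\mathbf P,\mathrm{MOD}_m]$.

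Suppose the claim fails, and let $v$ be accepted from exactly one of $q$ and $q'$. Put
$$c^*(w,z)=\big(c(w,z+t\theta)\big)_{1\le t\le|v|+1}.$$
By (F3), there is $n_0$ such that the label is locally constant at $n\theta$ for all $n\ge n_0$.

**Saturation.** Call $(w,n)$ a *probe* if $w$ leads into $C$, $n\ge\max(|w|,n_0)$ and $n\equiv r\pmod m$. Choose a probe that maximizes the sum of the entries of $c^*(w,n\theta)$. The maximum exists because the counts are capped.

The function $c^*(w,\cdot)$ is locally constant at $n\theta$. For standard heads this follows from the choice of $n_0$. For relative heads, each unrounded score is a rational combination of $1$, sines and cosines, evaluated at $(n+t-j)\theta$ with $n+t-j\ge1$. If it is not a breakpoint, its rounding is locally constant by continuity. If it is a breakpoint, the score itself is locally constant by tie-freeness.

Choose an open neighborhood $O\subseteq\rho^{-1}(r)$ of $n\theta$ on which $c^*(w,z)$ and the labels $p(z+t\theta)$, for $1\le t\le|v|+1$, are constant. Suppose that $w'$ extends $w$, leads into $C$, and satisfies $|w'|\ge n_0$ and $|w'|\theta\in O$. Then $(w',|w'|)$ is a probe, and entrywise
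$$c^*(w',|w'|\theta)\ \ge\ c^*(w,|w'|\theta)\ =\ c^*(w,n\theta).$$
By maximality, equality holds.

**Two indistinguishable prefixes.** There is such an extension $w'$ leading to $(q,r)$. To find it, first walk to $(q,r)$ and then repeat a cycle through that state. The length of the cycle is a positive multiple of $m$, so by (F2) the phase enters $O$ arbitrarily late. In the same way, there is such an extension $w''$ leading to $(q',r)$.

Compare the last $|v|+1$ positions of $w'v\,\mathrm{EOS}$ and $w''v\,\mathrm{EOS}$. Their activations agree, by induction on the layer. The capped counts contributed by the two prefixes agree, because $c^*(w',|w'|\theta)=c^*(w'',|w''|\theta)$. The counts contributed by the suffix agree, because its activations in the previous layer, its labels and its relative offsets agree. By Appendix A.1, every head then has the same output on both strings.

The transformer therefore gives the same answer on $w'v$ and $w''v$, which contradicts the choice of $v$. ∎
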